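# Projection After Extrapolation: The Exact Step-Size Threshold for Nesterov Momentum in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Du, Jiang, Poor and Ren study projected Nesterov (PNAG) and projected optimized gradient (POGM) methods in which the projection follows the extrapolation. They assert convergence to the KKT set with no bound on the step size. We determine how far this assertion holds. For objectives with curvature in $[-\ell,L]$, where $\ell,L>0$, compact convex constraints and convergent parameter schedules, we give a threshold as an explicit two-variable max–min. Below it, the KKT residuals are square summable whenever the compression errors are. Above it, a smooth problem on a polytope in $\mathbb R^4$ traps an open set of starting points in a cycle of non-KKT points, with exact or rounded gradients. This lower bound covers PNAG for every limiting momentum $\mu\in[0,1]$, and POGM under an explicit parameter condition. For PNAG with $\ell=L$ the threshold has three regimes. In the middle one, $0.517\ldots<\mu<1/\sqrt2$, it is set by orbits with two frequencies, and single rotations do not detect it.

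**Index Terms:** Constrained nonconvex optimization, momentum, gradient compression, periodic orbit, lower bound.

## I. Introduction

Momentum and projection can be combined in two orders. One may project and then extrapolate, as FISTA does, or extrapolate and then project. The second order evaluates gradients only at feasible points, which matters when the objective is meaningless outside the constraint set, as in power allocation.

In their dynamical treatment of compressed gradient methods, Xia et al. [1] use the second order:

$$x_{n+1}=y_n-\gamma\hat g_n,\qquad y_{n+1}=P_C\big[x_{n+1}+\mu_n(x_{n+1}-x_n)-\gamma\lambda_n\hat g_n\big].\tag{1}$$

Here $C$ is compact and convex, and $\hat g_n$ is $\nabla f(y_n)$ or a compressed version of it. The choice $\lambda_n=0$ is PNAG, a projected form of Nesterov's method [2]. The choice $\lambda_n>0$ is POGM, a projected form of the method of [3].

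Corollaries 4 and 5 of [1] assert convergence to the Karush–Kuhn–Tucker (KKT) set for every $\gamma>0$, provided the KKT values have empty interior. The argument views (1) as an Euler scheme with vanishing steps for a sweeping process with an unbounded time factor. That factor cancels the vanishing steps, so the discretization error need not vanish. In fact, the assertion fails for a quadratic on a polygon with $\gamma=1/L$ and $\mu=0.9$ (Section V). We therefore ask for the largest range of step sizes in which it is true.

Sufficient conditions are known for several related methods on nonconvex problems. In [4], the proximal heavy-ball method was shown to converge for steps below $2(1-\mu)/L$. In [5], the FISTA ordering was analyzed with step $1/L$ and momentum below $\sqrt{L/(L+\ell)}$. For the forward-reflected-backward method of [6], the bound $1/(3L)$ is given in [7], which also allows nonconvex regularizers. Unconstrained schemes with a gradient-difference term were studied in [8].

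Lower bounds usually come from cycles. A heavy-ball cycle appears in [9], a computer search for cycles in [10], and rotations on the roots of unity in [11]. For unconstrained strongly convex problems, Pasechnyuk-Vilensky and Takáč [12], [13] pair multiplier certificates with periodic obstructions. They show that Nesterov's method converges there whenever it is stable on quadratics. We borrow rotating orbits from [11], multipliers with memory from the Zames–Falb approach of [9], and interpolation from [14]. The duality between multipliers and bad orbits is also known in absolute stability theory [15]. The difficulty here is that the gradient and the projection are two separate nonlinearities, and slack in the inequalities for one can compensate for the other.

Our contributions are as follows.

- Below an explicit threshold, we prove a residual bound that allows arbitrary compression errors and needs no hypothesis on the KKT values (Theorem 1).
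- We prove that the threshold cannot be raised for PNAG, nor for POGM under Condition 1 (Theorem 2). The cycles are entered from rest in finitely many steps and survive bounded compression errors.
- For PNAG with $\ell=L$, we identify three regimes and show that single rotations miss the middle one. As $\mu\to1$, the constraint costs asymptotically at least a factor of two in step size.

Section II fixes notation. Section III proves the two theorems, and Section IV applies them. Section V gives numerical values and an explicit cycle, and Section VI concludes.

## II. Concepts and Notation

Fix $\ell,L>0$. Let $\mathcal F_{\ell,L}$ be the class of differentiable $f:\mathbb R^d\to\mathbb R$ for which $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Thus $\mathcal F_{L,L}$ consists of the functions with $L$-Lipschitz gradient. For a compact convex set $C$ with normal cone $N_C$, the KKT residual and KKT set are

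$$r(y)=\operatorname{dist}(-\nabla f(y),N_C(y)),\qquad \mathcal L=\{y\in C:r(y)=0\}.$$

We study the scheme

$$y_{n+1}=P_C\big[y_n+\mu_n(y_n-y_{n-1})-\alpha_n\big(\hat g_n+\tau_n(\hat g_n-\hat g_{n-1})\big)\big],\tag{2}$$

where $\hat g_n=\nabla f(y_n)+\varepsilon_n$ for $n\ge0$. It starts *from rest*: $y_{-1}=y_0\in C$ and $\hat g_{-1}=0$. Eliminating $x_n$ from (1), with $x_0=y_0$, gives (2) with

$$\alpha_n=\gamma(1+\lambda_n),\qquad \tau_n=\frac{\mu_n}{1+\lambda_n}.$$

**Assumption 1.** The parameters $\alpha_n>0$, $\mu_n\ge0$, $\tau_n\ge0$ converge to limits $\alpha>0$ and $\mu,\tau\in[0,1]$.

For vectors $v,h$ and a real number $c$, put

$$Q(v,h)=\frac{2\langle Lv-h,\ \ell v+h\rangle}{L+\ell},\qquad S(c)=\frac{2(L-c)(\ell+c)}{L+\ell}.$$

The next lemma is the smooth convex interpolation theorem of [14], applied to $f+\frac\ell2\|\cdot\|^2$ with constant $L+\ell$.

**Lemma 1** ([14]). *Given finitely many triples $(y_i,g_i,f_i)$, there is $f\in\mathcal F_{\ell,L}$ with $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ if and only if, for all $i,j$,*

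$$\Big|f_i-f_j-\tfrac12\langle g_i+g_j,y_i-y_j\rangle\Big|\le\tfrac14Q(y_i-y_j,g_i-g_j).$$

Completing the square in $h$ gives, for $m>0$,

$$mQ(v,h)+2\langle h,x\rangle\le\frac{L\|mv+x\|^2+\ell\|mv-x\|^2}{2m}.\tag{3}$$

Its scalar form is

$$\Gamma(m,x):=\frac{L(m+x)^2+\ell(m-x)^2}{2m}=\max_{c\in\mathbb R}\{mS(c)+2cx\}.\tag{4}$$

The maximizer is $c(m,x)=\frac{L-\ell}2+\frac{(L+\ell)x}{2m}$, and

$$\partial_x\Gamma=2c(m,x),\qquad \partial_m\Gamma=S(c(m,x))=\frac{L+\ell}2\Big(1-\frac{x^2}{m^2}\Big).\tag{5}$$

**Definition 1.** The *threshold* is

$$a(\mu,\tau)=\max_{m\ge1,\ 0\le\rho\le1}\min\{A_0,A_1\},\qquad A_0=\frac{4(1-\mu)}{\Gamma(m,\rho-2\tau)},\quad A_1=\frac{4(1+\mu)\rho}{\Gamma(m,(1+2\tau)\rho)}.$$

Taking $c=0$ in (4) gives $\Gamma\ge mS(0)>0$, so the maximum is attained. It is positive exactly when $\mu<1$. Taking $c=L$ gives

$$a(\mu,\tau)\le\max A_1\le\frac{2(1+\mu)}{(1+2\tau)L}.\tag{6}$$

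We will also use

$$\Phi_0=\Gamma(m,\rho-2\tau)-\frac{4(1-\mu)}\alpha,\qquad \Phi_1=\Gamma(m,(1+2\tau)\rho)-\frac{4(1+\mu)\rho}\alpha .$$

Note that $\Phi_i<0$ if and only if $\alpha<A_i$.

## III. From Dissipation to Cycles

### A. Dissipation Below the Threshold

**Theorem 1.** *Let Assumption 1 hold with $\alpha<a(\mu,\tau)$. Let $f\in\mathcal F_{\ell,L}$ and let $C\subset\mathbb R^d$ be compact and convex. There is a constant $M$, depending only on $f$, $C$, $\ell$, $L$ and the schedule, such that every run of (2) satisfies*

$$\sum_{n=1}^N r(y_n)^2\le M\Big(1+\sum_{n=0}^{N-1}\|\varepsilon_n\|^2\Big)\qquad\text{for all }N.$$

*In particular, $\operatorname{dist}(y_n,\mathcal L)\to0$ if $\sum\|\varepsilon_n\|^2<\infty$.*

*Proof.* Choose $m\ge1$ and $\rho\in[0,1]$ with $\Phi_0,\Phi_1<0$. Put $g_n=\nabla f(y_n)$, $v_n=y_n-y_{n-1}$ and $h_n=g_n-g_{n-1}$. The constant $M$ may change from line to line.

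For $n\ge1$, subtract $y_{n+1}$ from the argument of $P_C$ in (2) and divide by $\alpha_n$. The result is

$$\nu_{n+1}=-g_n-\tau h_n-\frac{v_{n+1}-\mu v_n}\alpha+E_n\in N_C(y_{n+1}).\tag{7}$$

Since the parameters converge and $\nabla f$ is Lipschitz,

$$\|E_n\|\le o(1)(\|v_n\|+\|v_{n+1}\|)+M(\|\varepsilon_n\|+\|\varepsilon_{n-1}\|),\tag{8}$$

where the $o(1)$ does not depend on the run.

Let $p_n=(v_{n+1}+v_n)/2$, $q_n=(v_{n+1}-v_n)/2$, and

$$w_n=p_n+\rho q_n=\rho(y_{n+1}-y_n)+\tfrac{1-\rho}2(y_{n+1}-y_{n-1}).$$

Because $0\le\rho\le1$, we have $\langle\nu_{n+1},w_n\rangle\ge0$.

Write $\simeq$ and $\lesssim$ for equality and inequality up to increments of a sequence bounded independently of the run. With $T_n=\frac12\langle g_n+g_{n-1},v_n\rangle$,

$$\langle g_n,w_n\rangle\simeq\tfrac{1+\rho}2\langle g_{n-1},v_n\rangle+\tfrac{1-\rho}2\langle g_n,v_n\rangle=T_n-\tfrac\rho2\langle h_n,v_n\rangle .$$

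Lemma 1 gives $Q(v_n,h_n)\ge0$ and, since $m\ge1$, also $-4T_n\lesssim mQ(v_n,h_n)$. Hence

$$4\langle\nu_{n+1}-E_n,w_n\rangle\lesssim mQ(v_n,h_n)+2\langle h_n,\rho v_n-2\tau w_n\rangle-\tfrac4\alpha\langle v_{n+1}-\mu v_n,w_n\rangle.$$

Apply (3) and substitute

$$\begin{aligned}v_n&=p_n-q_n,\\ \rho v_n-2\tau w_n&=(\rho-2\tau)p_n-(1+2\tau)\rho q_n,\\ v_{n+1}-\mu v_n&=(1-\mu)p_n+(1+\mu)q_n.\end{aligned}$$

The cross terms telescope, because $4\langle p_n,q_n\rangle=\|v_{n+1}\|^2-\|v_n\|^2$. Therefore, for some $\kappa>0$,

$$4\langle\nu_{n+1}-E_n,w_n\rangle\lesssim\Phi_0\|p_n\|^2+\Phi_1\|q_n\|^2\le-\kappa(\|v_n\|^2+\|v_{n+1}\|^2).$$

Summation yields

$$\kappa\sum_{n=1}^{N-1}(\|v_n\|^2+\|v_{n+1}\|^2)\le M+4\sum_{n=1}^{N-1}\|E_n\|\,\|w_n\|.$$

By (8) and Young's inequality, the velocity terms on the right can be absorbed on the left, apart from finitely many bounded ones. Thus $\sum_{n\le N}\|v_n\|^2\le M(1+\sum_{n<N}\|\varepsilon_n\|^2)$.

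Finally, (7) gives

$$r(y_{n+1})\le\|g_{n+1}+\nu_{n+1}\|\le M(\|v_n\|+\|v_{n+1}\|+\|\varepsilon_n\|+\|\varepsilon_{n-1}\|),$$

which proves the bound. The last assertion follows because $C$ is compact and $N_C$ has a closed graph. ∎

### B. Strict Cycles Produce Traps

We next reduce the construction of a counterexample to finitely many inequalities.

**Definition 2.** Let $(Y_n,G_n)_{n\in\mathbb Z}$ be a sequence in $\mathbb R^3\times\mathbb R^3$ of period $K\ge2$. Define $Z_n$ by

$$Y_{n+1}+\alpha Z_{n+1}=Y_n+\mu(Y_n-Y_{n-1})-\alpha\big((1+\tau)G_n-\tau G_{n-1}\big).\tag{9}$$

The sequence is a *strict cycle* if, whenever $n\not\equiv k\pmod K$:

- (a) $2|\langle G_n+G_k,Y_n-Y_k\rangle|<Q(Y_n-Y_k,G_n-G_k)$;
- (b) $\langle Z_n,Y_n-Y_k\rangle>0$;
- (c) $-G_n$ is not a nonnegative multiple of $Z_n$.

**Lemma 2.** *Let Assumption 1 hold and suppose that a strict cycle exists. For every $\delta>0$ there are a polytope $C\subset\mathbb R^4$, a function $f\in C^\infty\cap\mathcal F_{\ell,L}$, a nonempty open set $U\subset C$ and a periodic sequence in $C\setminus\mathcal L$ with the following property. Every run of (2) with $y_0\in U$ and $\sup_n\|\varepsilon_n\|\le\delta$ eventually coincides with that sequence.*

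*Proof.* **Step 1: a problem in $\mathbb R^3$.** Condition (a) remains true for slightly smaller constants $\ell',L'>0$. Lemma 1, with all function values zero, gives $f_0\in\mathcal F_{\ell',L'}$ with $\nabla f_0(Y_n)=G_n$.

By (b) and (c), the vector $u_n=-Z_n/\|Z_n\|-G_n/\|G_n\|$ is well defined and has negative inner product with both $Z_n$ and $G_n$. Let $C_0$ be the convex hull of the points $Y_n$, the points $Y_n+\epsilon u_n$, and the vertices of a small cube centered at $Y_0+\epsilon u_0$.

If $\epsilon$ and then the cube are small enough, every generator $X\ne Y_n$ satisfies $\langle Z_n,X-Y_n\rangle<0$. Hence there is $R>0$ such that

$$P_{C_0}=Y_n\quad\text{on the ball of radius }R\text{ about }Y_n+\alpha Z_n.\tag{10}$$

Moreover, $u_n$ is a feasible strict descent direction at $Y_n$.

**Step 2: gradients that lead from rest into the cycle.** Pick $\xi_{-1}=\xi_0\in\operatorname{int}C_0$, and set $\xi_n=Y_n$ for $n\ge1$. Starting from $H_{-1}=0$, define $H_n$ recursively by

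$$\xi_n+\mu_n(\xi_n-\xi_{n-1})-\alpha_n\big((1+\tau_n)H_n-\tau_nH_{n-1}\big)=Y_{n+1}+\alpha Z_{n+1}.\tag{11}$$

Comparison with (9) gives

$$(1+\tau_n)(H_n-G_n)=\tau_n(H_{n-1}-G_{n-1})+o(1).$$

Since $\sup_n\tau_n/(1+\tau_n)<1$, it follows that $H_n-G_n\to0$. For a large $n_0\ge1$, redefine $H_n=G_n$ for all $n\ge n_0$. Then (11) holds for every $n$ up to an error of at most $R/2$.

**Step 3: a fourth coordinate supplies these gradients.** Define the increasing sequence

$$s_0=0,\qquad s_1=\alpha_0(1+\tau_0),\qquad s_{n+1}=s_n+\mu_n(s_n-s_{n-1})+\alpha_n.$$

Choose a smooth compactly supported $J:\mathbb R\to\mathbb R^3$ that equals $H_n-\nabla f_0(\xi_n)$ near $s_{n_0}-s_n$, for $0\le n\le n_0$. In particular, $J=0$ near $0$. Let $\psi$ be smooth, compactly supported and equal to $1$ on the unit ball of $\mathbb R^3$. For large $\Lambda$, set

$$f(\xi,s)=f_0(\xi)+\Lambda s+\psi(\xi/\Lambda)\langle J(s/\Lambda),\xi\rangle,\qquad C=C_0\times[0,\Lambda s_{n_0}+1].$$

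The last term of $f$ has Hessian $O(1/\Lambda)$ uniformly. For large $\Lambda$, therefore, $f\in\mathcal F_{\ell,L}$ and $\psi(\xi/\Lambda)=1$ near $C_0$.

At the points

$$\bar y_n=\big(\xi_n,\ \Lambda\max\{s_{n_0}-s_n,0\}\big)$$

the gradient is $(H_n,\Lambda)$. By (10), (11) and the recursion for $s_n$, the exact run from $\bar y_0\in\operatorname{int}C$ is $(\bar y_n)$. For $n\ge n_0$ it equals $(Y_n,0)\notin\mathcal L$.

**Step 4: robustness.** At each step $n\ge n_0$, the argument of $P_C$ has last coordinate at most $-\Lambda\inf_k\alpha_k<0$. Its first three coordinates lie within $R/2$ of $Y_{n+1}+\alpha Z_{n+1}$. Thus $P_C$ is constant on a ball of fixed radius about each such argument.

By continuity over finitely many steps, small changes of $y_0$ and errors of size at most some $\delta_0>0$ leave $y_{n_0+1}$ and $y_{n_0+2}$ unchanged. Inductively, each later argument moves by at most $\delta_0\sup_n\alpha_n(1+2\tau_n)$. For small $\delta_0$, all later iterates are therefore unchanged as well.

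Mollification preserves $\mathcal F_{\ell,L}$ and changes $\nabla f$ by an arbitrarily small uniform amount. We may thus take $f$ smooth, keeping the descent directions $(u_n,0)$ and a tolerance of $\delta_0/2$. Finally, replacing $(C,f)$ by $(kC,k^2f(\cdot/k))$ preserves the class and multiplies the tolerance by $k$. ∎

### C. Cycles with Two Frequencies

The following construction superposes a slow planar rotation and an oscillation of period two. The oscillation may have apparent curvature $\beta>L$, which is possible because the rotation leaves slack in Lemma 1.

**Lemma 3.** *Let $\alpha>0$, $\mu,\tau\in[0,1]$, $t>0$, $W\ge0$ and $\beta\in\mathbb R$. Put*

$$\eta=(1+2\tau)\beta-\frac{2(1+\mu)}\alpha,\qquad \Sigma=S(-t)+WS(\beta).$$

*Suppose that $WS(\beta)\le0\le W\eta$, that $\Sigma>0$, and that*

$$(1-\tau)t+\frac{1-\mu}\alpha<\frac\Sigma4+\min\Big\{t,\frac{t+W\eta}2\Big\}.\tag{12}$$

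*Then a strict cycle exists.*

*Proof.* Split the left side of (12) as $\sigma+\chi$, with $\sigma,\chi\ge0$ and

$$4\sigma<\Sigma,\qquad\chi<t,\qquad2\chi<t+W\eta.\tag{13}$$

Let $K$ be large and even. Put $\theta=2\pi/K$, $z=e^{i\theta}$ and $c=-t-i\sigma\theta$. In $\mathbb C\times\mathbb R=\mathbb R^3$, take

$$Y_n=\Big(\frac{z^n}\theta,\ \frac{\sqrt W}2(-1)^n\Big),\qquad G_n=\Big(\frac{cz^n}\theta,\ \beta\frac{\sqrt W}2(-1)^n\Big).$$

By (9), $Z_n=\big(\zeta z^n/\theta,\ \eta\sqrt W(-1)^n/2\big)$, where

$$\zeta=-c\bar z\big(1+\tau(1-\bar z)\big)-\frac{(1-\bar z)(1-\mu\bar z)}\alpha .\tag{14}$$

Expanding in $\theta$ gives $\zeta=t-i\chi\theta+O(\theta^2)$.

Let $k=n-j$ with $1\le|j|\le K/2$. Put $D_j=|1-z^j|^2/\theta^2$, and let $o_j$ be $1$ for odd $j$ and $0$ for even $j$. Direct computation gives

$$\begin{aligned}
Q(Y_n-Y_k,G_n-G_k)&=D_j\big(S(-t)+O(\theta^2)\big)+WS(\beta)o_j,\\
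2|\langle G_n+G_k,Y_n-Y_k\rangle|&=4\sigma|\sin j\theta|/\theta,\\
2\langle Z_n,Y_n-Y_k\rangle&=D_j\big(t+O(\theta^2)\big)-2\big(\chi+O(\theta)\big)\frac{\sin j\theta}\theta+W\eta o_j,
\end{aligned}$$

where the $O$-terms do not depend on $j$. We also have $D_j\ge D_1\to1$ and

$$\frac{|\sin j\theta|}{\theta D_j}=\frac\theta2\cot\frac{|j|\theta}2\le\frac1{|j|}.$$

After division by $D_j$, the slack in (a) is at least $\Sigma-4\sigma-o(1)$. Likewise, $2\langle Z_n,Y_n-Y_k\rangle/D_j$ is at least $t-\chi-o(1)$ for $|j|\ge2$, and at least $t-2\chi+W\eta-o(1)$ for $|j|=1$. By (13), conditions (a) and (b) hold for large $K$.

Fix such a $K$. By (14), $\zeta/c$ is a nonconstant holomorphic function of $c\neq0$. An arbitrarily small change of $c$ makes it nonreal. This gives (c) and preserves (a) and (b). ∎

### D. Sharpness of the Threshold

**Condition 1.** Either $\mu=1$, or

$$1-2\tau^2\le\max\Big\{\frac{2\ell}L\,\tau(1+\tau),\ \ \frac{1-\mu}{1+\mu}(1+2\tau)^2\Big\}.\tag{15}$$

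**Theorem 2.** *Let Assumption 1 and Condition 1 hold, and let $\alpha>a(\mu,\tau)$. For every $\delta>0$ there are a polytope $C\subset\mathbb R^4$, a function $f\in C^\infty\cap\mathcal F_{\ell,L}$ and a nonempty open set $U\subset C$, depending on the schedule, with the following property. Every run of (2) from $y_0\in U$ with $\sup_n\|\varepsilon_n\|\le\delta$ eventually follows one fixed cycle that contains no KKT point.*

*Proof.* By Lemma 2, it suffices to find a strict cycle. If $\mu=1$, Lemma 3 applies with $W=0$ and small $t>0$, because $S(0)>0$. Assume from now on that $\mu<1$.

**Step 1: optimality conditions.** Let $(m,\rho)$ attain $a=a(\mu,\tau)>0$, so that $\rho>0$. Evaluate $\Phi_0$, $\Phi_1$ and $\eta$ at step size $a$. Then $(m,\rho)$ minimizes $\max\{\Phi_0,\Phi_1\}$ over $[1,\infty)\times[0,1]$, with value zero. Put

$$t=-c(m,\rho-2\tau),\qquad\beta=c(m,(1+2\tau)\rho).$$

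By (4),

$$\Phi_0=mS(-t)+2t(2\tau-\rho)-\frac{4(1-\mu)}a,\qquad\Phi_1=mS(\beta)+2\rho\eta.\tag{16}$$

The multiplier rule and (5) give $\omega_0,\omega_1\ge0$, not both zero, with $\omega_i\Phi_i=0$ and

$$\omega_0S(-t)+\omega_1S(\beta)\ge0,\quad\text{with equality if }m>1,\tag{17}$$

$$\omega_1\eta\le\omega_0t,\quad\text{with equality if }\rho<1.\tag{18}$$

**Step 2: $\omega_1S(\beta)\le0$.** Suppose instead that $\omega_1>0$ and $S(\beta)>0$. Then $\eta<0$ by (16), and $(1+2\tau)\rho<m$ by (5).

If $m>1$, then (17) forces $\omega_0>0$ and $S(-t)<0$. By (5), this means $2\tau-\rho>m$. Hence $\rho<1$ and $t>\ell$, which contradicts equality in (18).

So $m=1$ and $\rho<1/(1+2\tau)$. Equality in (18) now gives $\omega_0>0$ and $t<0$. Thus $\Phi_0=0$, and $c(1,x)>0$ for all $x\ge\rho-2\tau$. Take $x=1/(1+2\tau)-2\tau$, for which

$$1+x=\frac{2(1-2\tau^2)}{1+2\tau},\qquad1-x=\frac{4\tau(1+\tau)}{1+2\tau}\ge0.$$

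The inequality $c(1,x)>0$ reads $\ell(1-x)<L(1+x)$. It says that $1-2\tau^2$ exceeds the first entry in (15). It also gives

$$\frac{4(1-\mu)}a=\Gamma(1,\rho-2\tau)<\Gamma(1,x)\le L(1+x).$$

Combined with (6), this says that $1-2\tau^2$ exceeds the second entry as well, a contradiction.

Hence $\omega_1S(\beta)\le0$, and then $\omega_1\eta\ge0$ by (16).

**Step 3: the case $\omega_0=0$.** Here (17) and Step 2 give $S(\beta)=0$. Hence $\beta=L$, $\eta=0$, and $a$ equals the right side of (6).

Since $\alpha>a$, there is $\beta'\in(0,L)$ with $\eta':=(1+2\tau)\beta'-2(1+\mu)/\alpha>0$. Take $Y_n=((-1)^n,0,0)$ and $G_n=\beta'Y_n$. Then $Z_n=\eta'Y_n$, and (a)–(c) hold.

**Step 4: the case $\omega_0>0$.** Put $W=\omega_1/\omega_0$. We have $WS(\beta)\le0$, $\Sigma\ge0$ and $0\le W\eta\le t$. Using the equality cases of (17) and (18),

$$0=\Phi_0+W\Phi_1=\Sigma+4\tau t+2(W\eta-t)-\frac{4(1-\mu)}a.$$

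So (12) holds with equality at step size $a$. Passing to $\alpha>a$ decreases its left side and increases $\eta$, which makes (12) strict.

Finally, replace $(t,W)$ by $(1-\epsilon)(t,W)+\epsilon(\ell/2,0)$. Then $t>0$, and $\Sigma>0$ by concavity of $S$. For small $\epsilon$, inequality (12) remains strict, and Lemma 3 applies. ∎

*Remark.* Sard's theorem, applied on each face of $C$, shows that $f(\mathcal L)$ has measure zero. A cutoff outside $C$ makes $f$ bounded below without changing any run. The examples therefore meet the hypotheses that [1] places on the objective. They concern nonvanishing steps and do not bear on the vanishing-step results of [1].

## IV. Application to Projected Momentum Methods

### A. Exact Gradients

***Example 1:* PNAG.** Here $\alpha=\gamma$ and $\tau=\mu$. The second alternative in (15) is equivalent to

$$\mu(1+\tau)^2\le\tau(2+3\tau),\tag{19}$$

which holds for $\tau=\mu\in[0,1]$. Thus $a=a(\mu,\mu)$ is the exact threshold for all $\ell,L>0$. To describe it, put

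$$a_{\rm flip}=\frac{2(1+\mu)}{1+2\mu},\qquad a_{\rm rot}=\frac{2(1-\mu)}{1-2\mu+2\mu^2},$$

and let $\mu_*=0.517\ldots$ be the positive root of $4\mu^4+12\mu^3+6\mu^2-3\mu-2$.

**Corollary 1.** *Let $0\le\mu<1$.*

1. *We have $a>1/L$ if $\mu<\sqrt{L/(L+\ell)}$, and $a<1/L$ if $\mu>\sqrt{L/(L+\ell)}$.*
2. *If $\ell=L$, then*

$$\begin{cases}La=a_{\rm flip},&\mu\le\mu_*,\\ La<\min\{a_{\rm flip},a_{\rm rot}\},&\mu_*<\mu<1/\sqrt2,\\ La=a_{\rm rot},&\mu\ge1/\sqrt2.\end{cases}$$

*Proof.* At $(m,\rho)=(1,1)$,

$$A_0=\frac{2(1-\mu)}{L(1-\mu)^2+\ell\mu^2},\qquad A_1=\frac{2(1+\mu)}{L(1+\mu)^2+\ell\mu^2}.$$

Each $A_i-1/L$ has the sign of $L-(L+\ell)\mu^2$. If $t:=(L+\ell)\mu-L>0$, then $S(-t)>0$, and (4) gives

$$\Gamma(m,\rho-2\mu)\ge mS(-t)+2t(2\mu-\rho)\ge\Gamma(1,1-2\mu).$$

So $(1,1)$ is then the unique maximizer of $A_0$. This proves part 1.

Now normalize $\ell=L=1$. For $\mu>1/2$, the preceding argument gives $a\le a_{\rm rot}$. Equality holds exactly when $A_1\ge A_0$ at $(1,1)$, which is the condition $2\mu^2\ge1$.

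Put $B=1+2\mu$. We have $A_1\le a_{\rm flip}$, with equality exactly when $m=B\rho$. On that line,

$$\Gamma(m,\rho-2\mu)=m(1+B^{-2})-\frac{4\mu}B+\frac{4\mu^2}m.$$

For $\mu\le0.55$, this is smallest at $m=1$, where the inequality $A_0\ge a_{\rm flip}$ reduces to

$$\mu(2+3\mu-6\mu^2-12\mu^3-4\mu^4)\ge0.$$

For $\mu>0.55$, it is at least $4\mu(\sqrt{1+B^{-2}}-B^{-1})>1.38$, so $A_0<4/3<a_{\rm flip}$. Hence $a=a_{\rm flip}$ exactly when $\mu\le\mu_*$. ∎

The momentum bound in part 1 coincides with the sufficient bound of [5] for the other ordering. The next lemma shows why the middle regime requires more than one rotation.

**Lemma 4.** *Let $\ell=L=1$ and $0\le\mu<1$. Suppose that PNAG with constant parameters and exact gradients has a planar orbit $y_n=z^n$, $\nabla f(y_n)=cz^n$, where $c\in\mathbb C$, $z=e^{i\theta}$ and $0<\theta\le\pi$. Then $\gamma\ge\min\{a_{\rm flip},a_{\rm rot}\}$.*

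*Proof.* Put $u=1-\cos\theta$ and $s=1-\bar z$. Averaging Lemma 1 over consecutive iterates gives $2|\operatorname{Im}c|\sin\theta\le u(1-|c|^2)$. Hence

$$|c-i\cot(\theta/2)|\le1/\sin(\theta/2).$$

By (14), the normal cone inequality $\langle\nu_n,v_n\rangle\ge0$ gives

$$\frac{2u(1-\mu+\mu u)}\gamma\le\operatorname{Re}[cs(1+\mu s)]\le2|1+\mu s|-(2-u)(1+2\mu u).$$

Dividing by $2u$, we obtain

$$\frac{1-\mu+\mu u}\gamma\le\frac{2\mu(1+\mu)}{1+\sqrt{1+2\mu(1+\mu)u}}+\frac12-2\mu+\mu u.$$

The left side is affine in $u\in[0,2]$ and the right side is convex. The inequality therefore also holds at $u=0$ or at $u=2$. These cases read $\gamma\ge a_{\rm rot}$ and $\gamma\ge a_{\rm flip}$, respectively. ∎

*Remark.* Without a constraint, $\nu_n=0$, so the proof of Theorem 1 applies to bounded runs with any real $\rho$. Take $\ell=L$, $0.9\le\mu<1$ and $(m,\rho)=(1,2\mu)$. Then $LA_0=4(1-\mu)\le0.4$, while

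$$LA_1=\frac{8(1+1/\mu)}{\mu^{-2}+4(1+2\mu)^2}>0.4.$$

Bounded exact runs thus have $\nabla f(y_n)\to0$ whenever $\gamma L<4(1-\mu)$. The ratio of $a_{\rm rot}$ to this bound tends to $1/2$ as $\mu\to1$.

***Example 2:* POGM.** Let $\lambda_n\to\lambda\ge0$. Convergence holds for

$$\gamma<\frac1{1+\lambda}\,a\Big(\mu,\frac\mu{1+\lambda}\Big).$$

For $\ell=L$, the first alternative in (15) holds when $\tau\ge0.31$. When $\tau<0.31$, we have $(2+3\tau)/(1+\tau)^2>1.7$, so (19) holds for $\lambda\le0.7$. For $\ell=L$ the bound is therefore sharp if $\lambda\le0.7$ or $\mu\ge0.31(1+\lambda)$.

***Example 3:* Accelerated schedules.** The schedules of [2] and [3], used in the experiments of [1], have $\mu=1$. Their threshold is zero. For every $\gamma>0$, Theorem 2 supplies a problem on which the method is trapped.

***Example 4:* Forward-reflected-backward.** This is the case $\mu=0$, $\tau=1$, which satisfies Condition 1. For $\ell=L$, the choice $(m,\rho)=(1,1/3)$ attains (6). The exact threshold on compact convex sets is $2/(3L)$, twice the bound that [7] gives for its larger class of problems.

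### B. Compressed Gradients

The $b$-bit compressor of [1] rounds each coordinate randomly to a neighboring multiple of $2^{-b}$. Hence $\|\varepsilon_n\|\le\sqrt d\,2^{-b}$ for every outcome.

**Corollary 2.** *Let Assumption 1 hold and use this compressor in (2).*

1. *If $\alpha<a(\mu,\tau)$, then on every problem covered by Theorem 1,*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^Nr(y_n)^2\le Md\,4^{-b},$$
*with $M$ independent of $b$. With $b_n$ bits at step $n$ and $\sum4^{-b_n}<\infty$, the iterates converge to $\mathcal L$.*
2. *If $\alpha>a(\mu,\tau)$ and Condition 1 holds, there is a single problem with an open set of starting points from which the iterates enter the same non-KKT cycle for all choices of $b_n\ge0$ and all rounding outcomes.*

*Proof.* Apply Theorem 1 for part 1, and Theorem 2 with $\delta=2$ for part 2. ∎

## V. Numerical Illustration

The table evaluates the PNAG threshold for $\ell=L$. At $\mu=0.6$, the maximum in Definition 1 is attained at $m=1$, $\rho\approx0.727$.

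| $\mu$ | $a_{\rm flip}$ | $a_{\rm rot}$ | Threshold for $\gamma L$ |
|---|---|---|---|
| 0.5 | 1.500 | 2.000 | 1.500 |
| 0.6 | 1.455 | 1.538 | 1.308 |
| 0.8 | 1.385 | 0.588 | 0.588 |
| 0.9 | 1.357 | 0.244 | 0.244 |
| 0.99 | 1.336 | 0.020 | 0.020 |

We close with a cycle that can be checked by hand. Take $f(y)=-|y|^2/2$ on $\mathbb C$, with $\gamma=1$ and $\mu=0.9$. PNAG becomes

$$y_{n+1}=P_C[3.8y_n-1.8y_{n-1}].$$

For $z=e^{i\pi/6}$, we have $3.8z^n-1.8z^{n-1}=(1+\zeta)z^{n+1}$, where

$$\zeta=1.9(\sqrt3-1)-i(1.9-0.9\sqrt3).$$

Let $C$ be the regular dodecagon $\{y:\langle\zeta z^n,y-z^n\rangle\le0\text{ for all }n\}$. Since

$$\frac{|\operatorname{Im}\zeta|}{\operatorname{Re}\zeta}=0.245\ldots<\tan\frac\pi{12}=0.267\ldots,$$

each $z^n$ lies in the relative interior of the edge with outer normal $\zeta z^n$. Starting (1) from $y_0=1$ and $x_0=2\bar z$ therefore gives $y_n=z^n$ forever. The KKT residual is constant and equals $|\operatorname{Im}\zeta|/|\zeta|=0.238\ldots$, although $f$ has only three KKT values on $C$.

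## VI. Conclusion

For curvature in $[-\ell,L]$ and compact convex constraints, the convergence assertion of [1] for PNAG holds below $a(\mu,\mu)$ and fails above it. The analogous statement holds for POGM under Condition 1. Below the threshold, finer compression improves the residual bound. Above it, there are problems on which no number of bits restores convergence.

We have not decided the boundary case $\alpha=a(\mu,\tau)$. When Condition 1 fails, Theorem 1 remains valid, but we do not claim that it is sharp.
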